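# PDHG-Net Beyond the Spectral Norm: Dimension-Free Neuron Bounds for Large-Scale Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled networks for linear programming (LP) apply one set of weights to instances of every size. Li et al. (2024) introduced such a network, PDHG-Net, and showed that $O(1/\epsilon)$ neurons reach primal-dual gap $\epsilon$. Their constant is proportional to the largest singular value of the constraint matrix. We prove that the same architecture can bypass any number of large singular values. Suppose the matrix has norm at most $1$ and its $(r+1)$-th singular value is at most $s\in[\epsilon,1]$. Then $(s/\epsilon)\cdot\mathrm{poly}(r,\log(2/s))$ neurons give the same guarantee. The bound involves neither the dimensions of the LP nor any condition number. It recovers $O(1/\epsilon)$ at $r=s=1$, and it is polylogarithmic in $1/\epsilon$ for bounded rank or exponentially decaying spectrum. We also prove lower bounds. They show that the factor $s/\epsilon$ is necessary, and they determine the neuron complexity up to a polynomial for every profile of singular values.

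## 1 Introduction

Large LPs are increasingly solved by first-order methods, most prominently the Primal-Dual Hybrid Gradient method (PDHG). Its iterations need only matrix-vector products and coordinatewise projections, and a ReLU message-passing layer can perform both. Li et al. (2024) used this observation to unroll PDHG into PDHG-Net, and derived a bound of $O(1/\epsilon)$ neurons.

Other guarantees improve the dependence on $\epsilon$ at a price. They either inherit an error-bound constant of the instance (Yang et al., 2024), or use a global node and a depth that grows with the size of the LP (Qian et al., 2024). This leaves a question:

> *When can one PDHG-Net with far fewer than $1/\epsilon$ neurons solve LPs of all sizes and all condition numbers?*

We answer it in terms of the singular values of the constraint matrix. The contributions are as follows.

- **Alignment with long steps.** A small block of PDHG-Net layers performs a primal-dual step whose length is set by the $(r+1)$-th singular value (Theorem 2.2).
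- **Improved neuron bound.** We replace $O(1/\epsilon)$ by $(s/\epsilon)\,\mathrm{poly}(r,\log(2/s))$, keeping the architecture, the inputs and the accuracy guarantee unchanged (Theorem 2.3).
- **Lower bounds.** The factor $s/\epsilon$ cannot be improved. The optimal size is polynomially related to a numerical rank plus $\log(1/\epsilon)$ (Theorem 2.4 and Corollary 2.5).

## 2 PDHG-Net for LPs with decaying spectrum

### 2.1 Standard PDHG-Net

An instance $\mathcal M=(G;l,u,c;h)$ is the problem $\min\{c^\top x: Gx\ge h,\ l\le x\le u\}$ with $G\in\mathbb R^{m\times n}$. As in the proofs of Li et al. (2024), the bounds $l\le u$ are finite. Their magnitude plays no role. The Lagrangian is
$$L(x,y)=c^\top x-y^\top Gx+h^\top y,\qquad z=(x,y)\in Z=[l,u]\times\mathbb R^m_{\ge0}.$$
Put
$$S=\begin{pmatrix}0&-G^\top\\ G&0\end{pmatrix},\qquad F(z)=Sz+(c,-h).$$
Expanding both sides shows that
$$\operatorname{gap}(\hat z;z):=L(\hat x,y)-L(x,\hat y)=\langle F(\hat z),\hat z-z\rangle .$$

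**Architecture of PDHG-Net** (Li et al., 2024). Start from $X^0=[x^0,l,u,c]$ and $Y^0=[y^0,h]$. For $k=0,\dots,K-1$, set
$$
\begin{aligned}
X^{k+1}&=\operatorname{ReLU}\big(X^kU_x^k-\tau_k(c\mathbf 1^\top-G^\top Y^kU_y^k)\big),\\
Y^{k+1}&=\operatorname{ReLU}\big(Y^kV_y^k+\sigma_k(h\mathbf 1^\top-2GX^{k+1}W_x^k+GX^kV_x^k)\big).
\end{aligned}
$$
Layer $k$ has $d_k$ channels. Following the proofs in that paper, the output $z^{\rm out}$ is a linear readout of the last layer, and the number of neurons is $\sum_k d_k$.

A network **$\epsilon$-solves** a class of LPs if, for every instance in the class and every initial point $z^0$, its output lies in $Z$ and satisfies
$$\operatorname{gap}(z^{\rm out};z)\le\epsilon\,\|z-z^0\|_2^2\qquad\text{for all }z\in Z. \tag{1}$$
With the constants of its proof made explicit, the known bound reads as follows.

**Proposition 2.1** (Li et al., 2024). *A PDHG-Net with $O(1/\epsilon)$ neurons $\epsilon$-solves the class of all LPs with $\|G\|_2\le1$.*

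Let $s_1(G)\ge s_2(G)\ge\cdots$ be the singular values of $G$, padded with zeros. For an integer $r\ge1$ and $s\in(0,1]$, define
$$\mathcal C(r,s)=\{\mathcal M\text{ of any size}:\ \|G\|_2\le1,\ s_{r+1}(G)\le s\}.$$
Throughout, $C$ denotes an absolute constant and $\log$ is to base $2$.

### 2.2 Design of the network

We treat the large singular values implicitly and the remaining ones explicitly. The implicit step is a nonlinear equation of low rank. PDHG-Net must solve it without inner products and without knowing the singular vectors. Three components make this possible.

**Linear systems – local extrapolation.** Each coordinate recovers its entry of the solution of a linear system from its own entries of a short Krylov sequence.

**Projections – adaptive smoothing.** Each coordinate smooths its projection at a radius that tracks its recent steps. An iteration either reduces the error or enlarges a convex body in a space of dimension at most $r$.

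**Size generalization – learned scales.** A coordinate needs a unit in which to do arithmetic, and no fixed unit suits all $m$ and $n$. The network repeats its computation, adjusts each unit to the signals received, and takes a median.

**Theorem 2.2.** *For every $r\ge1$ and $s\in(0,1]$, let $Q=C(r\log(2/s))^C$. There are a step size $\eta\ge1/(sQ)$ and a sequence of PDHG-Net layers, with at most $Q$ neurons in total, having the following property. For every $\mathcal M\in\mathcal C(r,s)$, these layers map any $z\in\mathbb R^{n+m}$ to points $\hat z\in Z$ and $z^+$, represented as fixed linear combinations of channels, such that*
$$2\eta\operatorname{gap}(\hat z;v)\le\|z-v\|_2^2-\|z^+-v\|_2^2\qquad\text{for all }v\in Z .$$

Stacking these layers gives the main result.

**Theorem 2.3.** *For every $r\ge1$ and $0<\epsilon\le s\le1$, there is a PDHG-Net with at most*
$$C\,\frac{s}{\epsilon}\,\Big(r\log\frac2s\Big)^{C}$$
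*neurons that $\epsilon$-solves $\mathcal C(r,s)$. In particular, $\mathrm{poly}(r,\log(2/\epsilon))$ neurons suffice for all LPs with $\|G\|_2\le 1$ whose matrix is within spectral distance $\epsilon$ of rank $r$.*

Proposition 2.1 is the case $r=s=1$. If only $\|G\|_2\le\lambda$ is known, dividing $(G,c,h)$ by $\lambda$ gives the bound $C(s/\epsilon)(r\log(2\lambda/s))^C$ for $\epsilon\le s\le\lambda$. The spectral norm thus enters only through its logarithm.

The closest later result is the $O(\log(1/\epsilon))$ neuron bound of Yang et al. (2024) for an unrolled quadratic programming solver. It rests on the linear convergence of that solver. Such rates depend on an error-bound constant of the instance (Applegate et al., 2023), which is unbounded already over $2\times2$ matrices of norm one. Theorem 2.3 contains no such constant. Unlike the interior-point simulation of Qian et al. (2024), it also needs no global node, and its size does not grow with $m$ or $n$.

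### 2.3 Lower bounds

**Theorem 2.4.** *If a PDHG-Net with $K$ layers and $N$ neurons $\epsilon$-solves $\mathcal C(r,s)$, then*
$$K+1\ge\max\Big\{\frac{s}{10\epsilon},\ \min\Big(r,\frac1{10\epsilon}\Big)\Big\},\qquad N=\Omega\big(\log^{1/3}(1/\epsilon)\big).$$

For fixed $r$, Theorem 2.3 is therefore optimal up to a polynomial in $\log(2/s)$. The case $s=1$ shows that a bound on $\|G\|_2$ alone cannot give $o(1/\epsilon)$.

**Corollary 2.5.** *Let $1=a_1\ge a_2\ge\dots\ge0$ and $\epsilon\le1/2$, and put $\rho=\min\{j:a_j\le j\epsilon\}$. Let $N^*$ be the least number of neurons that $\epsilon$-solves all LPs with $s_j(G)\le a_j$ for every $j$. Then*
$$C^{-1}\big(\rho+\log^{1/3}(1/\epsilon)\big)\le N^*\le C\big(\rho\log(1/\epsilon)\big)^C .$$

Hence $N^*$ is polylogarithmic in $1/\epsilon$ exactly when $\rho$ is. This includes exponentially decaying spectra of unbounded rank.

## 3 Conclusions and Future Direction

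The size that PDHG-Net needs is governed by the numerical rank of the constraint matrix, and it can be exponentially smaller than the bound obtained by imitating PDHG. This is a statement about expressive power in exact arithmetic. The constructed weights are large, and we make no claim about training. The exponent $C$ is also large and has not been optimized. For $a_j=j^{-p}$, our bound beats $1/\epsilon$ only when $p$ exceeds an absolute constant. Whether $o(1/\epsilon)$ neurons suffice under $\|G\|_F\le1$ is left open.

## A Related Work

### A.1 Optimization methods

Proposition 2.1 comes from the ergodic rate of Chambolle and Pock (2016). Our outer step is the forward-backward-forward step of Tseng (2000), with the relative error criterion of Solodov and Svaiter (1999).

Treating a low-rank part of the matrix implicitly is central to the $\widetilde O(\epsilon^{-2/3})$ matrix-vector bound for matrix games of Karmarkar et al. (2026). Their model allows unrestricted global computation between products. In PDHG-Net that computation must be coordinatewise, and it counts towards the size.

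Jambulapati et al. (2021) and Ene et al. (2025) use Lewis weights to bound the number of linear solves in regression in terms of the rank. Our network never computes such weights. Lemma B.5 draws on monotone reweighting (Clarkson, 1995; Ene and Vladu, 2019) and iterative refinement (Adil et al., 2019). Lemma B.4 uses the determinant exchange argument for barycentric spanners (Awerbuch and Kleinberg, 2008).

Recovering a solution from scalar Krylov sequences goes back to Wiedemann (1986) and to finite-time distributed algorithms (Sundaram and Hadjicostis, 2007; T. Yang et al., 2018). Lemma B.3 is a Lipschitz version whose length does not depend on the dimension.

### A.2 Expressive power of networks for LP

Z. Chen et al. (2022) prove universal approximation of LP solutions without a size bound. Q. Li et al. (2024) obtain depth polylogarithmic in the instance size for packing and covering LPs. Qian et al. (2024) simulate an interior-point iteration by $O(m)$ message-passing steps.

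S. Chen et al. (2026) prove an $O(1/\epsilon)$ depth bound for a related architecture, again governed by the spectral norm. They also show that, in a linear regime, a layer tuned to a given eigenvalue removes the corresponding error. Our weights depend only on $(r,s,\epsilon)$, and the guarantee is global.

Lemma B.2 is a known technique (Lu et al., 2021; Fearnley et al., 2021; Hong and Kratsios, 2024). The lower bounds adapt the usual chain construction (see Ouyang and Xu, 2021) and the counting of pieces (see Yarotsky, 2017).

## B Proof of Theorem 2.2

Products, absolute values and inequalities between vectors are coordinatewise. We write $v_+=\max(v,0)$ and $\operatorname{clip}(v;a,b)=a+(v-a)_+-(v-b)_+$. Letters introduced inside a proof are local to it. Always $B\ge2$ and $0<\delta\le1/2$.

Most of the proof concerns the equation
$$t+\eta H\big(w+p(t)\big)=0,\qquad p_i(t_i)=\int_0^{t_i}\mathbf 1_{[\alpha_i,\beta_i]}(\tau)\,d\tau. \tag{2}$$
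Here $H(t_x,t_y)=(-A^*t_y,At_x)$, with $\operatorname{rank}A\le r$ and $\|A\|\le1$.

### B.1 Blocks

A *block* is a straight-line computation on vectors in $\mathbb R^{n+m}$. Each gate is a linear combination of earlier vectors, a ReLU, or a multiplication by $S$. Coefficients may differ between the primal side and the dual side. There are no biases. The data $l,u,c,h$ are available as inputs. Blocks compute minima, maxima, clips and medians exactly.

**Lemma B.1.** *A block with $q$ gates and inputs is computed by $O(q)$ PDHG-Net layers of width $O(q)$.*

*Proof.* Take $\tau_k=\sigma_k=1$ and $W_x^k=0$. As in Li et al. (2024), carry each vector $v$, including the data, as the two channels $v_+$ and $(-v)_+$. Since $c$ and $h$ are linear combinations of channels, $U_x^k$ and $V_y^k$ can cancel the terms $c\mathbf 1^\top$ and $h\mathbf 1^\top$. A layer then computes $\operatorname{ReLU}(XU+G^\top YU')$ and $\operatorname{ReLU}(YV+GXV')$ for arbitrary weight matrices. This executes any one gate while retaining all earlier vectors. ∎

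**Lemma B.2.** *Let $f:[-2^b,2^b]^k\to\mathbb R$ be $2^b$-Lipschitz in the sup norm, and computable to error $2^{-b'}$ by Boolean circuits of size $\mathrm{poly}(k,b,b')$. There is a bias-free ReLU network $\tilde f$ of size $\mathrm{poly}(k,b)$ with*
$$|\tilde f(v,\omega)-\omega f(v/\omega)|\le2^{-b}\omega\qquad\text{whenever }\omega>0,\ \|v\|_\infty\le2^b\omega .$$

*Proof.* First let $\omega=1$ and allow biases. Take $2k+1$ grids of mesh $\mu=2^{-2b-1}$, with dyadic diagonal shifts that are at least $\mu/(8k)$ apart modulo $\mu$.

For each grid, binary search with steep ReLU ramps returns the exact bits of a rounded coordinate, unless that coordinate is within $\mu/(32k)$ of a grid value. Simulate the Boolean circuit on these bits. Each coordinate spoils at most one grid, so at least $k+1$ results have error at most $2^{-b}$. Their median therefore does too.

Finally, multiply every bias by $\omega$. ∎

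### B.2 Linear systems without inner products

In Sections B.2–B.5, fix weights $\nu_i>0$ with $\sum_i\nu_i\le1$. Write $\mathbb Ev=\sum_i\nu_iv_i$ and $\langle v,v'\rangle=\mathbb E[vv']$, and let $\|\cdot\|$ be the associated norm. Adjoints, gradients and conjugates refer to this inner product. None of the algorithms uses $\nu$ or the dimension.

**Lemma B.3.** *There are $d=O(r+\log(1/\delta))$ and a positively homogeneous function $\varrho:\mathbb R^{2d}\to\mathbb R$ with the following property. If $U$ is self-adjoint, $0\preceq U\preceq BI$, and at most $r$ eigenvalues of $U$ exceed $1/2$, then*
$$\big\|\varrho\big(v,-Uv,\dots,(-U)^{2d-1}v\big)-(I+U)^{-1}v\big\|\le\delta\|v\|\qquad\text{for all }v.$$
*The function $\varrho$ is polynomial-time computable and $2^{\mathrm{poly}(d,\log B)}$-Lipschitz.*

*Proof.* Let $d=b+r$ and $\lambda=2^{-b}B^{-2d}$, with $b$ fixed below. Given $\mu=(\mu_0,\dots,\mu_{2d-1})\ne0$, let $\pi$ minimize
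$$\sum_{k<d}\Big(\sum_{j\le d}\pi_j\mu_{j+k}\Big)^2+\lambda^2\|\mu\|_\infty^2\sum_{j\le d}\pi_j^2$$
over the probability simplex. Set $\varrho(\mu)=\sum_j\pi_j\sum_{k<j}\mu_k$ and $\varrho(0)=0$.

On $\|\mu\|_\infty=1$, strong convexity makes $\pi$ a $\mathrm{poly}(d)/\lambda^2$-Lipschitz function of $\mu$. Homogeneity gives the global Lipschitz bound. Convex quadratic programs with rational data are solvable in polynomial time (Kozlov et al., 1979).

Put $T=-U$. Let $\lambda_j$ run over the eigenvalues of $U$ above $1/2$, and define
$$\pi^*(x)=x^b\prod_j\frac{x+\lambda_j}{1+\lambda_j}.$$
Its coefficients form a probability vector. It vanishes at each $-\lambda_j$ and is at most $2^{-b}$ in modulus on $[-1/2,0]$. Hence $\|T^k\pi^*(T)\|\le2^{-b}$ for every $k\ge0$.

Identify $\pi$ with the polynomial $\sum_j\pi_jx^j$, and put $q_\pi=(1-\pi)/(1-x)$. This polynomial has degree below $d$ and coefficients in $[0,1]$. Moreover,
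$$\frac1{1-x}-q_\pi=\pi q_{\pi^*}+\frac{\pi\pi^*}{1-x}.$$
Coordinate $i$ outputs $(q_\pi(T)v)_i$ for its own minimizer $\pi$. By the identity, Cauchy–Schwarz, and comparison of $\pi$ with $\pi^*$, its error is at most
$$\sqrt d\,\Big[\Big(\sum_{k<d}(T^k\pi^*(T)v)_i^2\Big)^{1/2}+\lambda\max_{k<2d}|(T^kv)_i|\Big]+\sum_{j\le d}\big|(T^j\pi^*(T)(I+U)^{-1}v)_i\big| .$$
This vector has norm at most $5d\,2^{-b}\|v\|$. Take $b=O(\log(r/\delta))$. ∎

### B.3 An envelope lemma

**Lemma B.4.** *Let $V$ be a subspace of dimension at most $r$, and let $0\le\theta\le1/(8r)$. Suppose that $\gamma_0,\dots,\gamma_T\ge0$ and $d_0,\dots,d_{T-1}\in V$ satisfy*
$$\|\gamma_k\|\le M,\qquad\gamma_{k+1}\ge(1-\theta)\gamma_k,\qquad\|(|d_k|-\gamma_{k+1})_+\|\le\zeta .$$
*Call $k$ calm if $\|(|d_k|-4r\gamma_k)_+\|\le4r\zeta$. If $T\ge8r\ln(1+M/\zeta)$, then at least $3T/4$ indices are calm.*

*Proof.* The set $E_k=\{v\in V:\|(|v|-\gamma_k)_+\|\le\zeta\}$ is symmetric and convex. It lies between the balls of radii $\zeta$ and $M+\zeta$ in $V$. Also, $E_{k+1}$ contains $(1-\theta)E_k$ and $d_k$.

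Let $D_k$ be the largest determinant of a basis of $V$ drawn from $E_k$. Then $D_{k+1}\ge(1-\theta)^rD_k$.

If $k$ is not calm, then $d_k\notin4rE_k$. So some coefficient of $d_k$ in a maximizing basis exceeds $4$ in modulus. Exchanging that basis vector for $d_k$ gives $D_{k+1}\ge4(1-\theta)^rD_k$.

Since $D_T/D_0\le(1+M/\zeta)^r$ and $-r\ln(1-\theta)\le1/7$, at most $(T/8+T/7)/\ln4<T/4$ indices are not calm. ∎

### B.4 Balanced losses

Call a closed proper convex function $\varphi$ *$B$-regular* if it is $1/B$-strongly convex, its domain lies in a subspace $V$ of dimension at most $r$, and $\|\arg\min\varphi\|\le B$. An *oracle* for $\varphi$ takes vectors $k>0$ and $b$ and approximates
$$\arg\min_t\ \varphi(t)+\mathbb E[kt^2/2+bt].$$
In every call below, the entries of $k$ lie in $[2^{-\ell},2^\ell]$ and an error of norm $2^{-\ell}$ is allowed. Here $\ell$ is the polynomial bound in the lemma that makes the call.

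Call $g\in C^2(\mathbb R)$ *$P$-balanced* if, on every interval, the maximum of $g''$ is at most $P$ times its average.

**Lemma B.5.** *Let $\varphi$ be $B$-regular. Let each $g_i$ be $P$-balanced with $1/B\le g_i''\le2$, and let $\|g'(0)\|\le B$. The minimizer $t^*$ of $\varphi(t)+\mathbb Eg(t)$ can be found to error $\delta$ by $\mathrm{poly}(r,P,\log(B/\delta))$ oracle calls and coordinatewise operations.*

*Proof.* **1. Two scalar inequalities.** Let $m(a,b)$ be the average of $g''$ between $a$ and $b$, with $m(a,a)=g''(a)$. Put $Q(a,b)=m(a,b)(a-b)^2$. We claim that
$$g(b)-g(a)-g'(a)(b-a)\ge\frac{Q(a,b)}{2P}, \tag{3}$$
$$|I|^2\max_Ig''\le4P^2\big(Q(a,b)+Q(b,c)\big),\qquad I=\operatorname{conv}\{a,b,c\}. \tag{4}$$

For (3), the left side is the integral of $|b-t|g''(t)$ between $a$ and $b$. If $g''$ has integral $Y$ and maximum $M$ there, this is at least $Y^2/(2M)$, and $M\le Pm(a,b)$.

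For (4), let $Y$ and $M$ refer to $I$. One of the two subintervals carries integral at least $Y/2$, so it has length at least $Y/(2M)$. Its value of $Q$ is at least $Y^2/(4M)\ge|I|^2M/(4P^2)$.

**2. The dual problem.** The function $\Psi(z)=\varphi^*(-z)+\mathbb Eg^*(z)$ is $\frac12$-strongly convex with $2B$-Lipschitz gradient. It attains its minimum $\Psi_*$ at $z^*=g'(t^*)$. The difference $\Psi(z)-\Psi_*$ dominates the Bregman divergence of $\mathbb Eg^*$. So (3) gives
$$\mathbb EQ(a,t^*)\le2P\big(\Psi(g'(a))-\Psi_*\big)\qquad\text{for all }a. \tag{5}$$
Initially $\Psi(0)-\Psi_*\le\|\nabla\Psi(0)\|^2\le(B+B^2)^2$. By (5), it suffices to give a phase that halves a known upper bound $\Delta$ on the dual error. After $O(\log(BP/\delta))$ phases we output $(g')^{-1}(z)$.

Translate $t$, and move a linear term between $g$ and $\varphi$, so that the current dual point is $0$ and $g(0)=g'(0)=0$. The domain of $\varphi$ now spans a space $V'$ of dimension at most $r+1$.

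**3. One phase.** Set
$$\lambda=10^{-4}P^{-5},\qquad J=\lceil10(r+1)\log(2B)/\lambda^2\rceil,\qquad\Gamma=10^4P^5J,\qquad k_1=1/B.$$
For $j=1,\dots,J$, put $g^{(j)}(t)=g(t)+k_jt^2/(2\Gamma)$, and let $\Psi_j\le\Psi$ be the dual function with $g^{(j)}$ in place of $g$. Find $z_j$ at which the gradient of
$$\Psi_j(z)+\mathbb E\frac{z^2}{2\Gamma k_j} \tag{6}$$
has norm at most $\sqrt\Delta/\Gamma$. Then set
$$a_j=(g')^{-1}(z_j),\qquad k_{j+1}=\max\{k_j,m(0,a_j)\}.$$
The phase returns the average of the $z_j$.

To find $z_j$, note that (6) is dual to minimizing $\varphi+\mathbb E\hat g$, where $\hat g^*(z)=(g^{(j)})^*(z)+z^2/(2\Gamma k_j)$. We have $k_j/(2\Gamma)\le\hat g''\le\Gamma k_j$. A proximal gradient step in the diagonal metric $\Gamma k_j$ is one oracle call, and it contracts distances in that metric by the factor $1-1/(2\Gamma^2)$.

Start from $t=0$. The initial distance is at most $\mathrm{poly}(B,\Gamma)\sqrt\Delta$, because $\hat g'(0)=0$ and $\arg\min\varphi=-\nabla\Psi(0)$. The gradient of (6) is $3B$-Lipschitz. Hence $O(\Gamma^2\log(B\Gamma))$ steps, with oracle errors $\sqrt\Delta/\mathrm{poly}(B,\Gamma)$, give a suitable $z_j=\hat g'(t)$.

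**4. No round is much worse than the starting point.** Put
$$t_j=\nabla\varphi^*(-z_j)\in V',\qquad a_j'=\big((g^{(j)})'\big)^{-1}(z_j),\qquad u_j=t_j-a_j'=-\nabla\Psi_j(z_j).$$
Then $|a_j'|\le|a_j|$. Also $u_j=z_j/(\Gamma k_j)+e_j$ with $\|e_j\|\le\sqrt\Delta/\Gamma$.

Let $q=\max_j\mathbb EQ(0,a_j)$. Since $g''\le2$, we have $\|z_j\|^2\le2q$. Since $k_j\le1/B+\sum_{i<j}m(0,a_i)$, inequality (4) gives $\mathbb E[k_ja_j^2]\le8P^2Jq$.

Testing the conjugate at $a_j$ gives $\Psi(z_j)\le\Psi_j(z_j)+\mathbb E[k_ja_j^2]/(2\Gamma)$. Convexity gives $\Psi_j(z_j)\le\Psi(z)+\langle u_j,z-z_j\rangle$ for every $z$. Finally, $-\langle u_j,z_j\rangle\le\|e_j\|\|z_j\|\le(\Delta+q)/\Gamma$. Together,
$$\Psi(z_j)\le\Psi(z)+\langle u_j,z\rangle+\frac{\Delta+5P^2Jq}{\Gamma}. \tag{7}$$

Take $z=0$ in (7). By (4) and (5),
$$\mathbb EQ(0,a_j)\le8P^3\big(\Delta+\Psi(z_j)-\Psi_*\big)\le24P^3\Delta+q/2 .$$
Thus $q\le48P^3\Delta$, and the last term of (7) is at most $0.03\Delta$. In particular, every round has $\Psi(z_j)-\Psi_*\le1.03\Delta$.

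**5. Most rounds are much better.** Put $k^*=m(0,t^*)$, so that $z^*=k^*t^*$. Define $\|v\|_*^2=\mathbb E[k^*v^2]$ and $R^2=200P^5\Delta$. By (4), (5) and the bound on $q$,
$$\|t^*\|_*\le R,\qquad\|a_j'\|_*\le\|a_j\|_*\le R,\qquad\|e_j\|_*\le R/\Gamma .$$

Let $I_j$ be the set of coordinates with $m(0,a_j)>2k_j$. Each coordinate lies in at most $\log(2B)$ of these sets. Take a $\|\cdot\|_*$-orthonormal basis $(v_i)$ of $V'$. Then
$$\sum_j\sum_i\|\mathbf 1_{I_j}v_i\|_*^2\le(r+1)\log(2B).$$
So in at least nine tenths of the rounds, $\|\mathbf 1_{I_j}v\|_*\le\lambda\|v\|_*$ holds for all $v\in V'$. Fix such a round.

Outside $I_j$ we have $|z_j|\le2k_j|a_j|$. Hence $\|\mathbf 1_{I_j^c}u_j\|_*\le3R/\Gamma$ and $\|\mathbf 1_{I_j^c}t_j\|_*\le2R$. Since $t_j\in V'$, it follows that $\|t_j\|_*\le4R$, and so $\|u_j\|_*\le5R$. Splitting the inner product along $I_j$ and using $t^*\in V'$ gives
$$\langle u_j,z^*\rangle\le3R^2/\Gamma+5\lambda R^2\le0.16\Delta .$$
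By (7) with $z=z^*$, this round has dual error at most $0.2\Delta$. By convexity, the average of all rounds has error at most $0.2\Delta+0.103\Delta<\Delta/2$. ∎

### B.5 Adaptive smoothing

A *local program* of size $\ell$ has an input register $w$ and at most $\ell$ instructions. Each instruction creates a new register in one of two ways. It multiplies an earlier register by $H$, or it applies a map $\chi(v;\alpha_i,\beta_i)$ at each coordinate $i$, where $v$ lists the entries of the earlier registers at $i$. The two sides may use different maps. Each map must be *tame*:

1. $|\chi(v;\alpha,\beta)|\le2^\ell(1+\|v\|_\infty)$, whatever $\alpha$ and $\beta$ are.
2. For $M\ge2$, the map is $M^\ell$-Lipschitz when all its arguments lie in $[-M,M]$.
3. On that cube it is computable to error $2^{-b}$ by Boolean circuits of size $\mathrm{poly}(\ell,b,\log M)$.

An argument with a known range is first clipped to that range, and $\beta$ is read as $\max(\alpha,\beta)$.

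Let $f_i$ be the convex function with $f_i(0)=0$ and $f_i'=w_i+p_i$. Its derivative is $1$-Lipschitz.

**Lemma B.6.** *Let $\varphi$ be $B$-regular and $\|w\|\le B$. A local program of size $\mathrm{poly}(r,\log(B/\delta))$, with oracle calls allowed as instructions, finds the minimizer $t^*$ of $\varphi+\mathbb Ef$ to error $\delta$.*

*Proof.* **1. The iteration.** Let $\theta=1/(8r)$ and $\zeta=\exp(-\Lambda)$, with $\Lambda\ge2$ fixed below. Let $\xi$ have density $\frac\Lambda2\exp(-\Lambda|\xi|)$, and put
$$\Phi(t,\gamma)=\varphi(t)+\mathbb E\,\mathrm E_\xi f(t+\gamma\xi).$$
This function is jointly convex, and it is nondecreasing in $\gamma\ge0$. Define $W_\gamma$ by $W_\gamma(0)=W_\gamma'(0)=0$ and
$$W_\gamma''(u)=\exp\big(-\Lambda\operatorname{clip}(8r+1-|u|/\gamma;0,1)\big).$$
Then $\zeta\le W_\gamma''\le1$ and
$$|W_\gamma'(u)|\le\zeta|u|+(|u|-8r\gamma)_+ . \tag{8}$$

Let $t_0$ minimize $\varphi(t)+\|t\|^2/2$. Compute $\tilde t_0$ within $\zeta$ of it, and set $\gamma_0=\mathbf 1$. At step $k$, put $\gamma'=(1-\theta)\gamma_k$ and
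$$v_k=\arg\min_v\ \Phi(v,\gamma')+\mathbb EW_{\gamma_k}(v-\tilde t_k).$$
Compute $\tilde v_k$ within $\zeta$ of $v_k$, and update
$$\tilde t_{k+1}=\frac{\tilde t_k+\tilde v_k}2,\qquad\gamma_{k+1}=\max\Big\{\gamma',\frac{|\tilde v_k-\tilde t_k|}2\Big\}.$$

**2. The subproblem is balanced.** Its scalar loss is $g(v)=\mathrm E_\xi f(v+\gamma'\xi)+W_{\gamma_k}(v-\tilde t_k)$. It satisfies $\zeta\le g''\le2$, and $\ln g''$ is $2\Lambda/\gamma_k$-Lipschitz. Also $g''\ge1$ outside an interval of length $18r\gamma_k$.

On an interval $I$ with $|I|\ge36r\gamma_k$, the average of $g''$ is at least $1/2$. A shorter interval contains a subinterval of length $\min\{|I|,\gamma_k/(2\Lambda)\}$ on which $g''\ge\exp(-1)\max_Ig''$. Thus $g$ is $200r\Lambda$-balanced. Given the norm bounds in the next step, Lemma B.5 computes $\tilde v_k$, with $B$ replaced by $\mathrm{poly}(r,B,1/\zeta)$.

**3. Norm bounds.** For the analysis, put
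$$t_{k+1}=\frac{t_k+v_k}2,\qquad d_k=\frac{v_k-t_k}2\in V,\qquad\Delta_k=\Phi(t_k,\gamma_k)-\Phi(t^*,0).$$
By induction, $\|\tilde t_k-t_k\|\le\zeta$. So $\gamma_{k+1}$ is within $\zeta$ of $\gamma^\circ=\max\{\gamma',|d_k|\}$. Strong convexity gives $\|t_k-t^*\|^2\le2B\Delta_k$.

We have $\|t_0\|\le B$, and $f'(t_0)-t_0$ is a subgradient of $\Phi(\cdot,0)$ at $t_0$. Smoothing with $\gamma_0$ adds at most $1$, so $\Delta_0\le B^{O(1)}$. Comparing $v_k$ with $t_k$ in the subproblem gives
$$\Phi(v_k,\gamma')\le\Phi(t_k,\gamma_k)+\zeta^2. \tag{9}$$
Also $\|\gamma_{k+1}\|\le(1-\theta)\|\gamma_k\|+\|d_k\|+\zeta$. Therefore, as long as $\Delta_j\le\Delta_0+1$ for all $j\le k$, the norms of $t_k,v_k,d_k,\gamma_{k+1}$ are bounded by some $M=(rB)^{O(1)}$. We take $M\ge r$. This bound does not depend on $k$ or $\Lambda$.

**4. Enlarging the radius costs almost nothing.** At a coordinate with $\gamma^\circ=|d_k|$, put $\psi(a)=\frac12[f(t_{k+1}+a)+f(t_{k+1}-a)]$. Then $0\le\psi'(a)\le a$ for $a\ge0$. Since $\mathrm E_\xi(\xi^2-1)_+\le2\zeta$,
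$$\mathrm E_\xi f(t_{k+1}+\gamma^\circ\xi)=\mathrm E_\xi\psi(|d_k\xi|)\le\tfrac12f(t_k)+\tfrac12f(v_k)+\zeta d_k^2 .$$
By Jensen's inequality, the two values of $f$ on the right are at most their smoothings at radius $\gamma'$. At a coordinate with $\gamma^\circ=\gamma'$, convexity gives the resulting bound directly.

The derivative of $\mathrm E_\xi f(t+\gamma\xi)$ in $\gamma$ lies in $[0,\gamma]$. So replacing $\gamma^\circ$ by $\gamma_{k+1}$ costs $O(M\zeta)$. Using the convexity of $\varphi$, we obtain
$$\Phi(t_{k+1},\gamma_{k+1})\le\tfrac12\Phi(t_k,\gamma_k)+\tfrac12\Phi(v_k,\gamma')+O(M^2\zeta). \tag{10}$$
With (9), this gives $\Delta_{k+1}\le\Delta_k+O(M^2\zeta)$ at every step.

**5. Calm steps contract.** If $k$ is calm in the sense of Lemma B.4, then (8) gives $\|W'_{\gamma_k}(v_k-\tilde t_k)\|=O(M\zeta)$. The negative of this vector is a subgradient of $\Phi(\cdot,\gamma')$ at $v_k$. Hence $v_k$ minimizes $\Phi(\cdot,\gamma')$ up to $O(BM^2\zeta^2)$. By joint convexity,
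$$\min\Phi(\cdot,\gamma')\le\Phi\big((1-\theta)t_k+\theta t^*,(1-\theta)\gamma_k\big)\le\Phi(t^*,0)+(1-\theta)\Delta_k .$$
Now (10) gives $\Delta_{k+1}\le(1-\theta/2)\Delta_k+O(BM^2\zeta)$.

Run $T=\lceil32r\ln(1+M/\zeta)\rceil$ steps, with $\zeta$ a sufficiently large constant power of $\delta/(rB)$. The additive errors then total at most $\delta^2/(16B)$, which also closes the induction $\Delta_k\le\Delta_0+1$. By Lemma B.4, at least $3T/4$ steps are calm. Hence
$$\Delta_T\le\zeta\Delta_0+\frac{\delta^2}{16B}\le\frac{\delta^2}{8B},$$
and $\|\tilde t_T-t^*\|\le\delta$.

**6. Tameness.** We have $\gamma_k\ge(1-\theta)^T$, and
$$\mathrm E_\xi(a+\gamma\xi)_+=a_++\frac{\gamma}{2\Lambda}\exp(-\Lambda|a|/\gamma).$$
So $g'$ and $g''$ are explicit piecewise exponential expressions satisfying conditions 2 and 3. Condition 1 follows from $|g'(v)|\le|w|+|v|+\gamma_k+|v-\tilde t_k|$.

Besides linear combinations and maxima, Lemma B.5 uses three operations: averages of $g''$, products and quotients with weights in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, and inverses of increasing functions with slopes in that range. Each preserves conditions 1–3, with inverses computed by bisection. ∎

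**Lemma B.7.** *Let $0<\eta\le B$. Equation (2) has a unique solution $t^*$. If its left side at $t$ has norm $e$, then $\|t-t^*\|\le(1+\eta)e$. For $\|w\|\le1$, a local program of size $\mathrm{poly}(r,\log(B/\delta))$ returns $t$ with $e\le\delta$.*

*Proof.* Absorb $\eta$ into $A$ and $H$, so that their norms are at most $\eta$. The equation reads
$$t_x=A^*f_y'(t_y),\qquad t_y=-Af_x'(t_x). \tag{11}$$
Define $\varphi$ by $\varphi^*(z)=\mathbb Ef_x(-A^*z)$. The function $\varphi^*$ has Lipschitz gradient and is constant along $\ker A^*$. So $\varphi$ is strongly convex, its domain lies in the range of $A$, and its minimizer is $-Af_x'(0)$.

Eliminating $t_x$ from (11) gives $t_y=\nabla\varphi^*(-f_y'(t_y))$. This says that $t_y$ minimizes $\varphi+\mathbb Ef_y$, which proves existence and uniqueness.

For the error bound, put $a=t-t^*$ and $a'=p(t)-p(t^*)$. Then $\|a+Ha'\|=e$. Since $H$ is skew-adjoint and $\langle a',a\rangle\ge\|a'\|^2$, we get $\|a'\|\le e$. Hence $\|a\|\le(1+\eta)e$.

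The program has three levels.

*First level.* Lemma B.6 computes $t_y$, and (11) then gives $t_x$. Each oracle call asks for the solution of (11) with $f_y$ replaced by a quadratic.

*Second level.* Answer such a call by exchanging the two sides. Apply Lemma B.6 to $f_x$ and to the function whose conjugate is $\mathbb Ef_y(Az)$, with $f_y$ now quadratic. Each oracle call at this level asks for the solution of (11) with both functions quadratic.

*Third level.* This is a linear system $t+H(kt+b)=0$. Let $D=\operatorname{diag}(\sqrt k)$ and $\tilde H=DHD$. Its solution is
$$t=-D^{-1}(I-\tilde H)(I-\tilde H^2)^{-1}DHb .$$
The operator $-\tilde H^2$ is positive semidefinite of rank at most $2r$, so Lemma B.3 applies. The function $\varrho$ there is tame.

At the first two levels, an oracle answer has norm at most $2^{\mathrm{poly}}(1+\|b\|)$, however the oracle is implemented. By condition 1, all registers of that level have norm $2^{\mathrm{poly}}$. The next level is therefore called with regularity constant and inverse accuracy $2^{\mathrm{poly}}$. Composing three polynomial bounds proves the claim. ∎

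### B.6 From local programs to blocks

Lemma B.2 requires coordinatewise bounds on the registers, whereas Lemma B.7 controls only their norms. The next lemma closes this gap. It allows $\beta_i=+\infty$ on the whole dual side.

**Lemma B.8.** *There is $\zeta=2^{-\mathrm{poly}(r,\log(B/\delta))}$ such that the following holds for every $\eta\le B$. Let $H$ be as in (2) for the Euclidean inner product. Suppose a block computes $Hv$ to error $\zeta\|v\|_2$ for every $v$. Then $\mathrm{poly}(r,\log(B/\delta))$ copies of it and further gates map $(w,\alpha,\beta)$ to a vector $t$ with $\|t-t^*\|_2\le\delta\|w\|_2$.*

*Proof.* Take the program of Lemma B.7 with tolerance $\delta'=\delta/(12(1+B))$, and let $\ell$ bound its size. Let $J$ be the least odd integer above $16r\ln(1+3/\zeta)$. Put $\Gamma=2^{\ell+1}+16r\ell J$ and $M=\Gamma^\ell$.

**1. One run.** A run uses a scale vector $\omega>0$ with $\omega\ge|w|$. Set $\nu_i=\omega_i^2/\|\omega\|_2^2$, so that $\|v/\omega\|=\|v\|_2/\|\omega\|_2$. Dividing all vectors by $\omega$ turns (2) into an instance of Lemma B.7.

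The block simulates the program on this instance, storing $\omega$ times each register. It first clips $\alpha$ and $\beta$ to $[-M\omega,M\omega]$, and it clips the result of instruction $j$ to $[-\Gamma^j\omega,\Gamma^j\omega]$.

Tame maps are evaluated by Lemma B.2 with coordinatewise error $\zeta\omega$. By condition 1, clipping does not increase that error.

If instruction $j$ multiplies a vector $v$ by $H$, let $u_j$ be the computed product before clipping, and put $d_j=Hv/(2\ell J\Gamma^{j-1})$. The next run uses the scale
$$\omega^+=\omega+\sum_j\frac{|u_j|}{2\ell J\Gamma^{j-1}} .$$
We perform $J$ runs, starting from a scale $\omega^0$.

**2. Most runs clip almost nothing.** The operand of instruction $j$ satisfies $|v|\le\Gamma^{j-1}\omega$, so $\|u_j\|_2\le2\Gamma^{j-1}\|\omega\|_2$. Thus $\|\omega^+\|_2\le(1+1/J)\|\omega\|_2$, and every scale has norm at most $3\|\omega^0\|_2$.

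Each $d_j$ lies in the range of $H$, which has dimension at most $2r$. It also satisfies $\|(|d_j|-\omega^+)_+\|_2\le\zeta\|\omega^0\|_2$.

Apply Lemma B.4 in the Euclidean norm with $\theta=0$, choosing in each run the $d_j$ that maximizes $\|(|d_j|-8r\omega)_+\|_2$. At least $3J/4$ runs are calm. In a calm run, every multiplication satisfies
$$\|(|Hv|-\Gamma^j\omega)_+\|_2\le\Gamma^j\zeta\|\omega^0\|_2 .$$
So in the units of the program, every instruction of a calm run is executed with an error of norm at most $2M\zeta$.

**3. Calm runs are accurate.** Compare such a run with the exact program for the same clipped $\alpha,\beta$. At each coordinate, the simulated arguments $\tilde v$ of a tame map are bounded by $M$, while the exact arguments $v$ may be larger. Nevertheless,
$$|\chi(v)-\chi(\tilde v)|\le M^{O(\ell)}\|v-\tilde v\|_\infty .$$
If $\|v\|_\infty\le2M$, this is condition 2. Otherwise it follows from condition 1, because $\|v-\tilde v\|_\infty\ge\|v\|_\infty/2$.

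By induction over the instructions, the outputs differ in norm by at most $M^{O(\ell^2)}\zeta$. Since $\log M=O(\ell^2+\ell\log(r\log(1/\zeta)))$, a polynomially large $\log(1/\zeta)$ makes this at most $\delta'/(1+B)$.

The output $t$ of the run then has Euclidean residual at most $6\delta'\|\omega^0\|_2$ in the clipped equation. Because $|t|\le M\omega$, clipping $\alpha$ and $\beta$ does not change $p(t)$. Lemma B.7 gives $\|t-t^*\|_2\le\delta\|\omega^0\|_2/2$.

**4. The median.** Return the coordinatewise median $\bar t$ of the $J$ outputs. At each coordinate, at least half of the outputs are at least as far from $t^*$ as the median is. At least $J/4$ of these come from calm runs. Therefore
$$\|\bar t-t^*\|_2^2\le\frac4J\sum_{\text{calm runs}}\|t-t^*\|_2^2\le\delta^2\|\omega^0\|_2^2 .$$

The block uses $\omega^0=|w|$. This vector may have zero entries. But the bound holds for $\omega^0=|w|+\tau\mathbf 1$ for every $\tau>0$, and the output of a block is continuous in its inputs. Let $\tau\downarrow0$. ∎

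### B.7 The long step

Take $\zeta$ from Lemma B.8 with $B=2/s$ and $\delta=s^2/16$. Put $b=\lceil\log(2/\zeta)\rceil=\mathrm{poly}(r,\log(2/s))$.

**1. The low-rank part.** Let $U=-S^2/(2s^2)$ and $R=I-(I+U)^{-1}$. On the singular subspace of $S$ with singular value $\lambda$, the matrix $R$ acts as multiplication by $\lambda^2/(\lambda^2+2s^2)$.

Let $H$ agree with $SR^b$ on the singular subspaces with $\lambda>s$, and let it vanish on the others. Since $\mathcal M\in\mathcal C(r,s)$, this matrix has the form required in (2). Moreover,
$$\|H-SR^b\|_2\le3^{-b}\le\zeta/2,\qquad\|S-H\|_2\le\sup_{\lambda>0}\lambda\min\{1,2bs^2/\lambda^2\}=s\sqrt{2b}.$$

At most $2r$ eigenvalues of $U$ exceed $1/2$. Combine Lemma B.3 with Lemma B.2, taking as scale at each coordinate the largest modulus among the arguments of $\varrho$. Where this scale is zero, both $\varrho$ and its bias-free approximation vanish. We obtain a block of size $\mathrm{poly}(r,\log(2/s))$ that applies $R$ with relative error $\zeta/(4b)$.

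Applying this block $b$ times and then multiplying by $S$ computes $Hv$ to error $\zeta\|v\|_2$. The weights do not depend on $G$.

**2. The step.** Set $\eta=1/(2s\sqrt{2b})$. Then $\eta\|S-H\|_2\le1/2$ and $1+\eta\le2/s$. Let $\Pi$ be the projection onto $Z$. Given $z$, put
$$q=z-\eta F(z),\qquad w=\Pi(q)-z,\qquad p(t)=\Pi(q+t)-\Pi(q).$$
The map $p$ has the form in (2), where $[\alpha_i,\beta_i]$ is the $i$-th factor of $Z$ shifted by $-q_i$. Compute $t$ by Lemma B.8, and output
$$\hat z=\Pi(q+t),\qquad z^+=\hat z-t-\eta S(\hat z-z).$$
By Lemma B.1, the whole step uses $\mathrm{poly}(r,\log(2/s))$ neurons.

**3. The inequality.** The residual of (2) is $e=t+\eta H(\hat z-z)$. It satisfies
$$\|e\|_2\le(1+\eta)\delta\|w\|_2\le\frac s8\|w\|_2 .$$
Also,
$$\|w\|_2\le\|\hat z-z\|_2+\|t\|_2\le\frac2s\|\hat z-z\|_2+\|e\|_2 .$$
Hence $\|w\|_2\le(4/s)\|\hat z-z\|_2$ and $\|e\|_2\le\frac12\|\hat z-z\|_2$. Since $\hat z-z^+=e+\eta(S-H)(\hat z-z)$, we conclude that
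$$\|\hat z-z^+\|_2\le\|\hat z-z\|_2 .$$

By the definitions, $z-z^+=\eta F(\hat z)+(q+t-\hat z)$. The last term lies in the normal cone of $Z$ at $\hat z$. Therefore, for every $v\in Z$,
$$
\begin{aligned}
2\eta\operatorname{gap}(\hat z;v)&\le2\langle z-z^+,\hat z-v\rangle\\
&=\|z-v\|_2^2-\|z^+-v\|_2^2+\|\hat z-z^+\|_2^2-\|\hat z-z\|_2^2\\
&\le\|z-v\|_2^2-\|z^+-v\|_2^2 .
\end{aligned}
$$
This proves Theorem 2.2. ∎

## C Proof of Theorem 2.3

Stack $T=\lceil1/(2\eta\epsilon)\rceil$ copies of the step in Theorem 2.2. Start from $z^0$, and feed each $z^+$ to the next copy. Carry the LP data and the running sum of the points $\hat z$ in $O(1)$ extra channels, and output their average. This average lies in $Z$.

The gap is affine in its first argument. Summing the inequalities of Theorem 2.2 gives
$$\operatorname{gap}(z^{\rm out};z)\le\frac{\|z^0-z\|_2^2}{2\eta T}\le\epsilon\|z^0-z\|_2^2\qquad\text{for all }z\in Z.$$
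We have $T\le1+sQ/(2\epsilon)$ and $s\ge\epsilon$. The network therefore has $O(TQ)=O(Q^2s/\epsilon)$ neurons. ∎

## D Proof of Theorem 2.4 and Corollary 2.5

In both constructions the initial point is $z^0=0$.

**1. Depth.** Let $n=m=K+1$, $\lambda\in[0,1]$ and $\theta\in\{0,1\}$. Consider the LP with $0\le x\le\mathbf 1$ and Lagrangian
$$L(x,y)=\frac\lambda2\Big(x_n+\sum_{i=1}^ny_i(x_{i-1}-x_i)\Big),\qquad x_0:=\theta .$$
Its matrix is bidiagonal with norm at most $\lambda$, and only $h_1$ depends on $\theta$.

By induction on $k$, row $j$ of $X^k$ is independent of $\theta$ for $j>k$, and row $i$ of $Y^k$ is independent of $\theta$ for $i>k+1$. So the output coordinate $x_n^{\rm out}$ is the same for both values of $\theta$.

For $\theta=0$, inequality (1) at $z=0$ gives $\lambda x_n^{\rm out}\le0$. For $\theta=1$, inequality (1) at $z=(\mathbf 1,2\cdot\mathbf 1)$ gives $\frac\lambda2(1-x_n^{\rm out})\le5n\epsilon$. Thus, whenever the class contains these two instances,
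$$\lambda\le10(K+1)\epsilon . \tag{12}$$
The class $\mathcal C(r,s)$ contains them for $\lambda=s$. It also contains them for $\lambda=1$ if $K+1\le r$. This proves the depth bound.

**2. Neurons.** For $g\in[1/2,1]$, consider $\min\{x:gx\ge1,\ 0\le x\le2\}$. This instance belongs to every class considered here. Applying (1) at $(1/g,0)$ and at $(1/g,2/g)$ gives
$$|x^{\rm out}(g)-1/g|\le20\epsilon .$$

Put $q=2N+1$. On this instance the network has at most $2N$ scalar ReLUs. Their inputs are piecewise polynomials in $g$ of degree below $q$, so each ReLU splits each existing piece into at most $q$ intervals. Hence $x^{\rm out}$ is a polynomial of degree below $q$ on some interval of length at least $q^{-q}/2$.

On that interval, take the $q$-th finite difference with step $\tau=q^{-q-1}/2$. It annihilates $x^{\rm out}$, while on $1/g$ it has modulus at least $\tau^q$. Therefore $\tau^q\le2^q\cdot20\epsilon$. This gives $\log(1/\epsilon)=O(q^2\log q)$ and completes the proof of Theorem 2.4. ∎

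**3. The corollary.** For the upper bound, apply Theorem 2.3 with $r=\rho$ and $s=\min\{1,\rho\epsilon\}$.

For the lower bound, the instances of Step 1 with $\lambda=a_{K+1}$ satisfy $s_j(G)\le a_j$ for all $j$. By (12),
$$a_{10(K+1)}\le a_{K+1}\le10(K+1)\epsilon,$$
so $\rho\le10(K+1)\le20N^*$. Step 2 supplies the logarithmic term. ∎
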